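# TOUR LENGTH AND COULOMB ENERGY AT FIXED RELU ROUNDING ENDPOINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How well a ReLU network can be rounded depends on where its hidden directions lie. We determine this dependence for every configuration of directions. Fix Gaussian inputs in dimension $d\ge3$, a step $h$, and the grid cells of $m$ hidden vectors. In the worst case over teachers with these cells, the best unbiased rounding law has loss $\Theta(h^2T/m^2+h^4E)$. Here $T$ is one plus the length of a minimum spanning tree on the directions, and $E$ is their Coulomb energy at resolution $h$. There is no spacing hypothesis and no logarithmic gap. The order is unchanged if each neuron must keep its product law, and it survives affine correction. A martingale coupling along a short tour attains it. The length lower bound also binds deterministic rounding, and rests on a proof that greedy Euclidean spanners have short cycle bases. The same argument shows that every finite spherical point set has hereditary $L^2$ hemisphere discrepancy $\Theta(\sqrt T)$.

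## 1 INTRODUCTION

Dependent rounding lets the errors of different neurons cancel, to an extent limited by how much their gates differ. Anonymous (2026) analyzes this for signed teachers whose directions fill a planar arc in $\mathbb R^3$. Coupling along the arc gives variance $O(h^2/m^2)$, while product rounding within neurons leaves squared bias of order $h^4\log(1/h)$. Other geometries are left open. We ask which properties of the arc produce the coefficients $1$ and $\log(1/h)$, and what replaces them for arbitrary directions.

They are its length and its Coulomb energy. These two quantities bound the optimal loss of every teacher with bounded weights. For every choice of hidden endpoints, some teacher attains the bound up to a constant.

The main difficulty is the lower bound by length. An arc and the four-corner Cantor set have comparable covering numbers at all scales, but their length terms differ by a factor $\log m$. Estimates based on separated neurons miss this factor. We use the integrality of whole clusters of neurons, at all scales simultaneously.

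**Related work.** The comparison classes, the two-strip upper estimate for $d=3$, and the affine-projection argument in Section 3 come from Anonymous (2026). Chee et al. (2025) apply discrepancy theory to quantization. Sigma–Delta errors are bounded by the length of an ordered frame, which Wang (2008) relates to the traveling salesman problem and Czaja and Na (2025) apply to networks. Those are upper bounds in which the error is linear in length. Here the *squared* error is linear in length, and the bound is two-sided. Siegel (2025) obtains optimal rates for ReLU sums in the worst case over directions.

For halfspaces, spanning paths give discrepancy upper bounds (Matoušek et al., 1993). Bounded sets of $m$ points with separation $\delta$ have discrepancy $\Omega(\sqrt{m\delta})$ (Alexander, 1990; Chazelle et al., 1995), which is sharp for evenly spread sets. Bilyk et al. (2018) express hemisphere discrepancy through geodesic distances. General determinant and spectral bounds estimate hereditary discrepancy up to logarithmic factors (Lovász et al., 1986; Larsen, 2019). We know of no earlier constant-factor formula valid for every point set.

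Our coupling is a version of floating-variable rounding (Bárány and Grinberg, 1981) and of the sliding-window cube method (Chauvet and Tillé, 2006). Combining determinants along a chain of lattices follows Dadush (2019). The cycle argument borrows Horton's (1987) isometric cycles and Gromov's device of counting loops by their itineraries in a net.

## 2 Comparison classes and the sharp geometric order

Fix $d\ge3$ and $M\ge2$. Constants $c,C>0$, and those in $\asymp$, depend only on $d,M$ unless subscripted. The step satisfies $h\le h_0(d,M)$ and $1/h\in\mathbb N$. Put

$$f(X)=\frac1m\sum_{j=1}^m a_j\sigma(w_j^\top X),\qquad L=\|\widehat f-f\|_2^2,\qquad \sigma(t)=t_+,\quad X\sim N(0,I_d).\tag{1}$$

A *legal assignment* $\widehat f$ replaces each scalar $t$ by $h\lfloor t/h\rfloor$ or $h\lceil t/h\rceil$. A *row* is a law for one neuron's rounded scalars. The product row $P_j$ rounds them independently and without bias.

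**Comparison classes.** Let $L_*$ be the least loss of a legal assignment. Let $J_{\rm scalar}$ be the least expected loss over input-independent laws under which every scalar is unbiased. Let $J_P$ be the least expected loss over couplings of $P_1,\dots,P_m$. Then $L_*\le J_{\rm scalar}\le J_P$. A superscript $\mathcal A$ allows the best affine correction of each realization.

Fix any corners $u_1,\dots,u_m\in h\mathbb Z^d$ with $1/M\le|u_j|\le M$, repetitions allowed. Let $\mathcal T$ be the set of teachers with $w_j\in u_j+[0,h]^d$ and $|a_j|\le M$. Write $\theta_{ij}$ for the angle between $u_i$ and $u_j$, and $\operatorname{mst}$ for minimum spanning tree length. Define

$$T=1+\operatorname{mst}\big((\theta_{ij})\big),\qquad E=\frac1{m^2}\sum_{i,j}\frac1{h+\sin\theta_{ij}},\qquad F=\frac{h^2T}{m^2}+h^4E.\tag{2}$$

The shortest tour has length between $\operatorname{mst}$ and $2\operatorname{mst}$. In particular, passing to a subset at most doubles $\operatorname{mst}$.

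**Theorem 1 (Sharp order for every endpoint configuration).** *For every width and every choice of corners,*

$$cF\le\sup_{\mathcal T}J^{\mathcal A}_{\rm scalar}\le\sup_{\mathcal T}J_{\rm scalar}\le\sup_{\mathcal T}J_P\le CF.\tag{3}$$

*If $m^2h^2E\le cT$, then $\sup_{\mathcal T}L_*$ and $\sup_{\mathcal T}L_*^{\mathcal A}$ also have order $F$.*

The diagonal terms of $E$ give

$$h^3/m\le h^4E.\tag{4}$$

Moving all directions by $O(h)$ changes $T$ by $O(mh)$ and $E$ by a bounded factor. By (4), the order of $F$ can therefore be computed from any directions that are accurate to $O(h)$.

Table 1: The order $F$ for $m$ evenly spread directions.

| Direction set | Order of $T$ | Order of $F$ |
|---|---|---|
| Smooth arc, planar or not | $1$ | $h^2/m^2+h^4\log(1/h)$ |
| Four-corner Cantor set, $m=4^n$ | $\log m$ | $h^2(\log m)/m^2+h^4\log(1/h)$ |
| Smooth patch of dimension $k\ge2$ | $m^{1-1/k}$ | $h^2m^{-1-1/k}+h^4$ |

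The length term has a purely geometric form. Let $d\omega$ be the uniform probability measure on $S^{d-1}$.

**Theorem 2 (Hereditary hemisphere discrepancy).** *For any nonzero $u_1,\dots,u_m\in\mathbb R^d$, with constants depending only on $d$,*

$$\max_{\mathcal I\subseteq[m]}\ \min_{\varepsilon\in\{\pm1\}^{\mathcal I}}\int\Big(\sum_{j\in\mathcal I}\varepsilon_j\mathbf 1_{\{u_j^\top\omega>0\}}\Big)^2d\omega\ \asymp\ T.$$

Appendix A4.4 proves Theorem 2.

## 3 Why the nonlinear term is an energy

Let $\chi_j(x)=\mathbf 1_{\{u_j^\top x>0\}}$ and $S_j=\{x:|u_j^\top x|\le\sqrt d\,h|x|\}$. Off the strip $S_j$, every vector in cell $j$ has gate $\chi_j$. With $v_j=\widehat a_j\widehat w_j-a_jw_j$, it follows that

$$\widehat a_j\sigma(\widehat w_j^\top x)-a_j\sigma(w_j^\top x)=\chi_j(x)\,v_j^\top x+R_j(x),\qquad |v_j|\le Ch,\quad |R_j|\le Ch|x|\mathbf 1_{S_j}.\tag{5}$$

The strips satisfy

$$\Pr(X\in S_i\cap S_j)\asymp\frac{h^2}{h+\sin\theta_{ij}},\qquad\text{so}\qquad\int\Big(\sum_j\mathbf 1_{S_j}\Big)^2d\omega\asymp m^2h^2E.\tag{6}$$

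To see this, project $\omega$ onto a plane containing $u_i,u_j$. The projected density is proportional to $(1-|y|^2)^{(d-4)/2}$, so it has order one on the disk $|y|\le1/2$. Inside this disk the two strips overlap in area $\asymp h^2/(h+\sin\theta_{ij})$. If $\sin\theta_{ij}\ge Ch$, the disk contains their whole intersection. Otherwise the upper bound follows from $\Pr(X\in S_i)\le Ch$.

Call a teacher *$\kappa$-interior* if all $a_j\ge1/M$ and every hidden scalar has fractional cell position in $[\kappa,1-\kappa]$. Let $b_P=\mathbb E\widehat f-f$ under product rows.

**Lemma 3 (The mean error).** *Every teacher in $\mathcal T$ has $\|b_P\|_2^2\le Ch^4E$. Every $\kappa$-interior teacher has $J_P^{\mathcal A}\ge c_\kappa h^4E$. Moreover, $\sup_{\mathcal T}J^{\mathcal A}_{\rm scalar}\ge ch^4E$.*

*Proof.* Product rows give $\mathbb Ev_j=0$, so (5) and (6) prove the upper bound.

The regions $\Omega_k=\{|\omega_k|\ge d^{-1/2}\}$ cover the sphere. Fix one that carries at least $1/d$ of the integral in (6). Suppose that all $a_j\ge1/M$ and that coordinate $k$ of every $w_j$ has cell position in $[\kappa,1-\kappa]$. Then $b_P=m^{-1}\sum_ja_j\beta_j$, where

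$$\beta_j(x)=\mathbb E\sigma(\widehat w_j^\top x)-\sigma(w_j^\top x)\ \ge\ \big(\kappa h|x_k|/2-|w_j^\top x|\big)_+.$$

Indeed, Jensen's inequality lets us round coordinate $k$ alone. The resulting residual is nonnegative, is 1-Lipschitz in $t=w_j^\top x$, and is at least $\kappa h|x_k|/2$ at $t=0$.

Every $\omega\in S_j\cap\Omega_k$ is within $Ch$ of a unit vector orthogonal to $w_j$. On a cap of radius $c_\kappa h$ about that vector, $\beta_j\ge c_\kappa h$. So the average of $\beta_j$ over the cap of radius $2Ch$ about $\omega$ is at least $c_\kappa h$. Cap averaging is a contraction on $L^2(d\omega)$, and $b_P$ is positively homogeneous. Hence

$$\|b_P\|_2^2\ge\frac{c_\kappa h^2}{m^2}\int_{\Omega_k}\Big(\sum_j\mathbf 1_{S_j}\Big)^2d\omega\ge c_\kappa h^4E.$$

Since $\mathbb Ev_j=0$, the function $b_P$ is even, and its affine projection is its mean. Homogeneity bounds the squared mean by $d^{-1}(\mathbb E|X|)^2\|b_P\|_2^2$, and $(\mathbb E|X|)^2<d$. Jensen's inequality after projection now gives $J_P^{\mathcal A}\ge c_\kappa h^4E$.

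This argument also covers the teacher $a_j=1$, $w_j=u_j+\frac h2\mathbf e_k$. It has one random bit per neuron, so its $J^{\mathcal A}_{\rm scalar}$ equals its $J_P^{\mathcal A}$. □

## 4 Tour coupling and matching lower bounds

**A short tour controls the variance.** Visit the neurons along a tour, keeping at most $d+1$ of the visited ones undecided. Each edge of the tour then costs variance proportional to its length.

**Theorem 4 (Tour coupling).** *For every teacher in $\mathcal T$, any prescribed legal rows have a coupling with*

$$\mathbb E\|\widehat f-\mathbb E\widehat f\|_2^2\le C\big(h^2T/m^2+h^3/m\big).$$

**No assignment avoids the length.** The converse needs only unit outputs and at most one rounding bit per neuron.

**Theorem 5 (Length obstruction).** *For every choice of corners,*

$$\sup_{\mathcal T}L_*^{\mathcal A}\ge c\,h^2T/m^2-C\,h^3/m.$$

Appendix A1 proves Theorem 4, and Appendices A2–A4 prove Theorem 5. For the latter, we group the directions into connected clusters at each scale. A test function reads off the total rounding error of a cluster, whose fractional part no assignment can change. The Gram determinant of these test functions is controlled by the edges and cycles of a spanner on the directions. Both have total length $O(T)$, so the contributions of all scales can be added without loss.

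*Proof of Theorem 1.* The upper bound is the bias–variance identity combined with Lemma 3, Theorem 4 and (4). For the lower bound, add Theorem 5 to a large multiple of the last inequality of Lemma 3, and use (4) to absorb $Ch^3/m$. If $m^2h^2E\le cT$ with $c$ small, then $F\asymp h^2T/m^2$, and (4) shows that Theorem 5 alone suffices. □

## 5 Individual teachers and scope

**A bound for each assignment.** Let $\nu_j=\min_{i\ne j}\sin\angle(w_i,w_j)$, with $\nu_1=1$ if $m=1$. The next result is a nonlinear analogue of Alexander's separation bound.

**Theorem 6 (Separated neurons).** *There is a constant $A$ such that every legal assignment of every teacher in $\mathcal T$ satisfies*

$$L^{\mathcal A}\ge\frac c{m^2}\sum_{j:\,\nu_j\ge Ah}\nu_j\,\widehat a_j^{\,2}\operatorname{dist}(\widehat w_j,\mathbb Rw_j)^2.\tag{7}$$

*Consequently, every $\kappa$-interior teacher with $\sum_j\nu_j\ge\kappa T$ has $J_P^{\mathcal A}\asymp_\kappa J_P\asymp_\kappa F$.*

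Anonymous (2026) proves that quartic loss requires $m\gtrsim1/h$ on its arithmetic family. That proof uses residues modulo five, and covers neither affine correction nor sampled directions. Inequality (7) covers both.

**Corollary 7 (Width necessity without arithmetic).** *Let $h$ be dyadic. The teachers of Anonymous (2026, equation (2)) satisfy*

$$L_*^{\mathcal A}\asymp J_{\rm scalar}^{\mathcal A}\asymp h^4+h^2/m^2.$$

*Its sampled teachers (equation (83)) almost surely satisfy $L_*^{\mathcal A}\ge c(h^4+h^2/m^2)$ for all large even $m$ and all such $h$.*

**Length and energy compete.** Directions with a short tour are crowded at every scale. This determines the least width at which any geometry guarantees quartic loss.

**Corollary 8 (Least width for a quartic guarantee).** *Always $TE\ge c\log(1/h)$. Hence $\sup_{\mathcal T}J_{\rm scalar}=O(h^4)$ requires $m=\Omega\big(h^{-1}\sqrt{\log(1/h)}\big)$. Some corners achieve quartic loss at a width of this order.*

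Appendix A5 proves these three statements.

**Scope and conclusions.** The dimension is fixed, and the constants deteriorate as it grows. The upper bound in (3) holds for each teacher. The lower bound needs the supremum, since an aligned teacher has zero loss and the signed teachers of Anonymous (2026) beat the energy term. By compactness of the set of laws, the three expected optima in (3) are lower semicontinuous in the teacher. So (3) remains true if all scalars are required to be off-grid. We do not determine $\sup_{\mathcal T}L_*$ when the energy term dominates.

## A1 Tour coupling: complete proof of Theorem 4

Number the neurons in depth-first order of a minimum spanning tree, so that $\sum_i\theta_{i,i+1}\le2T$. Maintain a current row for each neuron, initially the prescribed one. A bar denotes an average under the current row.

In stage $k=1,\dots,m$, call a neuron $j\le k$ *active* if its row is not a point mass. While more than $d$ neurons are active, make the following move. Each active row has at least one degree of freedom within its support. So some nonzero perturbation of the active rows preserves their total masses and the vector $\sum_j\bar v_j\in\mathbb R^d$. Move to one of the two ends of the feasible segment in this direction, with probabilities that make the mean displacement zero.

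Each move shrinks a support, so there are at most $2^{d+1}m$ moves. At most $d+1$ neurons are active at any time. After stage $m$, sample the at most $d$ remaining rows independently. All rows are martingales, so the final assignment has the prescribed rows.

By (5), the $L^2$-valued martingale $\sum_j(\chi_j\bar v_j^\top x+\bar R_j)$ ends at $m(\widehat f-f)$. Its variance is the sum of its expected squared increments. The final sampling contributes at most $Ch^2$.

A move in stage $k$ has $\sum_j\Delta\bar v_j=0$, so its increment is

$$\sum_{j\text{ active}}\big[(\chi_j-\chi_k)\Delta\bar v_j^\top x+\Delta\bar R_j\big].$$

The event $\chi_j\ne\chi_k$ has probability $\theta_{jk}/\pi$ and is independent of $|X|$. The squared norm of the increment is therefore at most

$$C\sum_{j\text{ active}}\Big[|\Delta\bar v_j|^2\sum_{j\le i<k}\theta_{i,i+1}+\|\Delta\bar R_j\|_2^2\Big].$$

Sum over all moves. The coefficient of $\theta_{i,i+1}$ is the quadratic variation of $\bar v_1,\dots,\bar v_i$ after stage $i$. At most $d$ of these martingales can still move, and each is bounded by $Ch$. So this coefficient has expectation at most $Ch^2$. The expected quadratic variation of $\bar R_j$ is at most $\max\|R_j\|_2^2\le Ch^3$, by (5) and (6). The total is at most $C(h^2T+mh^3)$. Divide by $m^2$. □

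## A2 Test functions

Put $D=d-1$ and $s=(d+2)/2$. We use the classical spectrum of the cosine transform $G\mapsto\int|w^\top\omega|G(\omega)\,d\omega$ (Groemer, 1996, Section 3.4; Bach, 2017, Appendix D). It multiplies spherical harmonics of even degree $k$ by a nonzero number of modulus $\asymp(1+k)^{-s}$.

**Lemma 9.** *There is a linear map $\Phi\mapsto g_\Phi$, defined on even, positively one-homogeneous functions that are smooth off the origin, such that $g_\Phi$ is orthogonal to affine functions and*

$$\langle g_\Phi,\sigma(w^\top\cdot)\rangle=\Phi(w)\ \text{ for all }w,\qquad\|g_\Phi\|_2\le C\|\Phi\|_{H^s(S^{d-1})}.$$

*Proof.* By the spectrum, $\Phi$ is the cosine transform of a unique even $G$ with $\|G\|_{L^2}\le C\|\Phi\|_{H^s}$. Let $\psi(r)=(r-\mathbb E|X|)/\operatorname{Var}|X|$, so that $\mathbb E\psi(|X|)=0$ and $\mathbb E|X|\psi(|X|)=1$. The function $g_\Phi(x)=2\psi(|x|)G(x/|x|)$ is even and has mean zero. The pairing follows from $\sigma(t)=(t+|t|)/2$. □

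We will use the chart $y(w)=(w_1,\dots,w_D)/w_d$. For smooth $\varphi$ supported in a fixed ball of $\mathbb R^D$, the function $\Phi(w)=|w_d|\varphi(y(w))$ is admissible. Write $g[\varphi]=g_\Phi$. Then $\|g[\varphi]\|_2\le C\|\varphi\|_{H^s(\mathbb R^D)}$.

For $\rho\le C$, a *$\rho$-bump* is a function supported in a ball of radius $C\rho$, with derivatives of each order $k$ bounded by $C_k\rho^{-k}$. By scaling, its $H^s(\mathbb R^D)$ norm is at most $C\rho^{D/2-s}=C\rho^{-3/2}$.

## A3 Spanners with short cycle bases

Let $Y\subset\mathbb R^D$ be finite. Scan its pairs by increasing distance. Insert the edge $xx'$, with length $|x-x'|$, whenever the current path distance exceeds $1.1|x-x'|$. The result is the *greedy spanner* $\mathcal G$, whose path distances are at most $1.1$ times Euclidean distances. We use the following theorem on its edge lengths $\ell_e$ (Das et al., 1995; Narasimhan and Smid, 2007; see also Le and Solomon, 2019):

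$$\sum_e\ell_e\le C_D\operatorname{mst}(Y).\tag{8}$$

Orient the edges. An oriented simple cycle $z$ is then an edge vector with entries $0,\pm1$. Write $|z|$ for its length.

**Lemma 10 (Short cycle basis).** *The real cycle space of $\mathcal G$ has a basis $\mathcal B$ of simple cycles with $\sum_{z\in\mathcal B}|z|\le C\operatorname{mst}(Y)$.*

*Proof.* **Long edges are locally few.** Suppose an edge of length $\ell$ had both endpoints within $\ell/25$ of the respective endpoints of an earlier edge. A path of length at most $\ell+2.2\ell/25<1.1\ell$ would already have joined them, which is impossible. By packing, a ball of radius $\rho$ contains at most $C$ edges of length at least $\rho/100$.

**Irreducible cycles contain a long edge.** Call a simple cycle irreducible if it is not in the span of strictly shorter simple cycles. Between any two of its vertices, the shorter arc is a shortest path. Otherwise a shortcut would split the cycle into two strictly shorter closed walks.

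Suppose an irreducible cycle of length $\lambda$ has no edge longer than $\lambda/100$. Choose four vertices within $\lambda/200$ of four equally spaced points on it. They form a Euclidean quadrilateral with sides at most $0.26\lambda$ and diagonals at least $0.49\lambda/1.1>0.44\lambda$. In any such quadrilateral, the squared diagonals sum to at most the squared sides. But $2(0.44)^2>4(0.26)^2$, a contradiction.

**Each long edge carries few new cycles.** Let $\mathcal Z_\rho$ be the span of the simple cycles of length at most $\rho$. It contains the homology class of every closed path of length at most $\rho$ in the metric graph $\mathcal G$.

Fix an edge, and consider the cycles through it of length at most $2\rho$. Their vertices lie in one ball of radius $\rho$. Their union splits into at most $C$ pieces, each of diameter at most $\rho/4$ in the path metric of $\mathcal G$. To construct the pieces, partition the vertices into sets of Euclidean diameter at most $\rho/10$. Attach each edge shorter than $\rho/100$ to the set containing its tail. Cut each of the at most $C$ other edges into eight parts.

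Mark eight equally spaced points on each of these cycles, and record the pieces containing them. Two cycles with the same record differ by a sum of eight closed paths. Each of these paths consists of two arcs and two connectors, all of length at most $\rho/4$. So the two cycles agree modulo $\mathcal Z_\rho$. There are boundedly many records.

Irreducible cycles with length in $(\rho,2\rho]$ span $\mathcal Z_{2\rho}$ modulo $\mathcal Z_\rho$. Therefore

$$\dim\mathcal Z_{2\rho}-\dim\mathcal Z_\rho\le C\,\#\{e:\rho/100<\ell_e\le2\rho\}.$$

Extend a basis successively through dyadic $\rho$. Its total length is at most $C\sum_e\ell_e$, and (8) applies. □

## A4 The length obstruction: complete proofs

Let $Y\subset[-2,2]^D$ be finite and $\delta$-separated, with at least two points and a distinguished root $o$. Take $\mathcal G$ and $\mathcal B$ from Appendix A3. For $n:Y\to\mathbb R$, let $(\nabla n)_e$ be its increment along $e$. Let $t_e$ be the first coordinate of the tail of $e$.

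### A4.1 Extension from edge increments

The following is a Whitney-type construction.

**Lemma 11.** *There are smooth functions $\omega_e$, supported in a ball depending only on $D$, such that for every $n$ and every $x\in Y$,*

$$\sum_e(\nabla n)_e\,\omega_e=n(x)-n(o)\quad\text{on }B(x,\delta/20).$$

*They satisfy $\|\omega_e\|_{H^s}^2\le C\ell_e^{-3}$ and $\|(y_1-t_e)\omega_e\|_{H^s}^2\le C\ell_e^{-1}$.*

*Proof.* Put $\rho_k=2^{-k}\operatorname{diam}Y$, and choose $k_*$ with $\delta/20<\rho_{k_*}\le\delta/10$. Let $\mathcal N_0=\{o\}$. For $k\ge1$, let $\mathcal N_k$ be a maximal $\rho_k$-separated subset of $Y$, so that $\mathcal N_{k_*}=Y$. Take $\rho_k$-bumps $\eta_{k,a}$, for $a\in\mathcal N_k$, supported in $B(a,4\rho_k)$ and summing to one on the $\rho_k$-neighborhood of $Y$.

On $B(x,\delta/20)$, the sum $\sum_a\eta_{k,a}n(a)$ equals $n(o)$ for $k=0$ and $n(x)$ for $k=k_*$. Telescoping gives, on this ball,

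$$n(x)-n(o)=\sum_{k=1}^{k_*}\ \sum_{a\in\mathcal N_{k-1},\,b\in\mathcal N_k}\eta_{k-1,a}\,\eta_{k,b}\,[n(b)-n(a)].$$

A nonzero product requires $|a-b|\le12\rho_k$. For each such pair, expand $n(b)-n(a)$ along a fixed shortest path of $\mathcal G$, whose length is at most $14\rho_k$. Let $\omega_e$ be the resulting coefficient of $(\nabla n)_e$.

Level $k$ contributes to $\omega_e$ only if $\ell_e\le14\rho_k$. By separation of the nets, it contributes at most $C$ many $\rho_k$-bumps, all within $C\rho_k$ of $e$. Its $H^s$ norm is at most $C\rho_k^{-3/2}$, and at most $C\rho_k^{-1/2}$ after multiplication by $y_1-t_e$. Sum the two geometric series. □

### A4.2 A determinant at each scale

For $r>0$, let $\mathcal E_r$ be the set of edges of length at least $r$. Deleting them leaves the component of $o$ and $N=N(r)$ other components $Y_1,\dots,Y_N$. Define

$$\Xi(r)=|\mathcal E_r|+\sum_{z\in\mathcal B,\ |z|\ge r}\log(2|z|/r).$$

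A minimum spanning tree of $\mathcal G$ has exactly $N(r)$ edges in $\mathcal E_r$. Together with (8) and Lemma 10, this gives

$$\int_0^\infty N(r)\,dr\ge\operatorname{mst}(Y),\qquad\int_0^\infty\Xi(r)\,dr\le C\operatorname{mst}(Y).\tag{9}$$

**Lemma 12.** *If $N\ge1$, there are smooth $\varphi_{r,1},\dots,\varphi_{r,N}$ such that $\varphi_{r,i}(y)-\mathbf 1_{Y_i}(x)\,y_1$ is constant in $y$ on each ball $B(x,\delta/20)$, $x\in Y$, and*

$$\det\big(\langle g[\varphi_{r,i}],g[\varphi_{r,k}]\rangle\big)_{i,k\le N}\le r^{-N}\exp(C\,\Xi(r)).$$

*Proof.* Identify $\mathbb R^N$ with the functions on $Y$ that are constant on components and vanish at $o$. Their increments vanish outside $\mathcal E_r$. The map $\nabla:\mathbb R^N\to\mathbb R^{\mathcal E_r}$ is the reduced incidence matrix of the graph with the components contracted. The matrix-tree theorem gives

$$\det(\nabla^\top\nabla)\le2^{|\mathcal E_r|}.\tag{10}$$

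Let $\mathsf t=\operatorname{diag}(t_e)$, and let $\Pi$ be the orthogonal projection onto $(\operatorname{im}\nabla)^\perp$. For $n\in\mathbb R^N$, define $q\in\mathbb R^N$, linearly in $n$, by $\nabla q+\mathsf t\nabla n=\Pi\mathsf t\nabla n$. Set

$$\varphi_n=\sum_e\omega_e\big[(\nabla n)_e\,y_1+(\nabla q)_e\big]=\sum_{e\in\mathcal E_r}\big[(\nabla n)_e\,(y_1-t_e)\omega_e+(r^{-1}\Pi\mathsf t\nabla n)_e\,r\omega_e\big].$$

By Lemma 11, $\varphi_n=n(x)y_1+q(x)$ on $B(x,\delta/20)$. Let $\varphi_{r,i}$ be $\varphi_n$ for $n=\mathbf 1_{Y_i}$.

The second expression gives $g[\varphi_n]=WKn$, where $Kn=(\nabla n,\ r^{-1}\Pi\mathsf t\nabla n)$. The operator $W$ has $2|\mathcal E_r|$ columns, each of squared norm at most $C/r$. By the arithmetic–geometric mean inequality, the product of its $N$ largest squared singular values is at most

$$\big(C|\mathcal E_r|/(Nr)\big)^N\le r^{-N}\exp(C|\mathcal E_r|).$$

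The Gram determinant is at most this product times $\det(K^\top K)$, which we now bound.

An edge vector is a gradient exactly when it is orthogonal to all cycles. So the restrictions to $\mathcal E_r$ of the cycles in $\mathcal B$ span $(\operatorname{im}\nabla)^\perp$. If this space is zero, (10) finishes the proof. Otherwise choose a basis among these restrictions, and let it form the rows of an integer matrix $Q$. Then

$$Q\nabla=0,\qquad\Pi=Q^\top(QQ^\top)^{-1}Q,\qquad\det(QQ^\top)\ge1.$$

Each chosen cycle has $|z|\ge r$, and its row has at most $|z|/r$ nonzero entries.

Let $t_z$ be the first coordinate of a vertex of $z$, and put $H_{ze}=Q_{ze}(t_e-t_z)/r$. Then $|H_{ze}|\le|z|/r$. Since $Q\nabla=0$, we also have $r^{-1}Q\mathsf t\nabla=H\nabla$. Therefore

$$K^\top K=\nabla^\top\Gamma\nabla,\qquad\Gamma=I+H^\top(QQ^\top)^{-1}H.$$

All eigenvalues of $\Gamma$ are at least one, so $\det(K^\top K)\le\det(\nabla^\top\nabla)\det\Gamma$. Sylvester's identity and Hadamard's inequality give

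$$\det\Gamma=\frac{\det(QQ^\top+HH^\top)}{\det(QQ^\top)}\le\prod_{z\text{ chosen}}\frac{|z|}r\Big(1+\frac{|z|^2}{r^2}\Big)\le\exp(3\,\Xi(r)).$$

Combine this with (10). □

### A4.3 Adding the scales

**Lemma 13.** *Let $p$ be uniform on $[0,1]^{Y\setminus\{o\}}$, and fix a sign $\epsilon$. Let $V$ be a bounded random element of Gaussian $L^2$ such that, for all $r$ and $i$,*

$$\langle g[\varphi_{r,i}],V\rangle\equiv-\epsilon\sum_{x\in Y_i}p_x\pmod 1.$$

*Then $\mathbb E\|V\|_2^2\ge c\operatorname{mst}(Y)$.*

*Proof.* Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbb E[V\otimes V]$. Their geometric means $\gamma_k=(\lambda_1\cdots\lambda_k)^{1/k}$ are nonincreasing.

Fix $r$ with $N\ge1$, and let $\xi\in\mathbb R^N$ be the vector of pairings. The sets $Y_i$ are disjoint and nonempty, so $\xi$ is uniform modulo $\mathbb Z^N$. It therefore has a density bounded by one, and nonnegative differential entropy. The Gaussian entropy bound gives $\det\mathbb E\xi\xi^\top\ge(2\pi\mathrm e)^{-N}$.

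By the min–max principle, the same determinant is at most $\gamma_N^N$ times the Gram determinant of Lemma 12. Thus

$$\gamma_{N(r)}\ge c\,r\exp\big(-C\,\Xi(r)/N(r)\big).$$

Let $\mathcal R=\{r:N(r)\ge1,\ \Xi(r)\le C_1N(r)\}$. For a large constant $C_1$, (9) gives $\int_{\mathcal R}N\ge\frac12\operatorname{mst}(Y)$. If $r\in\mathcal R$ and $k\le N(r)$, then $r\le C\gamma_k$. Carleman's inequality $\sum_k\gamma_k\le\mathrm e\sum_k\lambda_k$ now yields

$$\tfrac12\operatorname{mst}(Y)\le\sum_{k\ge1}\big|\{r\in\mathcal R:N(r)\ge k\}\big|\le C\sum_k\gamma_k\le C\,\mathbb E\|V\|_2^2.\qquad\square$$

### A4.4 Completion of Theorems 5 and 2

**Choosing a chart.** Sort the $u_j$ into $2d$ classes by the position and sign of a coordinate of largest modulus. Joining the spanning trees of the classes costs at most $2d\pi$. So some nonempty class has $1+\operatorname{mst}\ge cT$. Permute coordinates so that its position is $d$, and call its sign $\epsilon$. On this class, $y(u_j)\in[-1,1]^D$ and $|y(u_i)-y(u_j)|\asymp\theta_{ij}$.

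For $0<\delta\le1$, let $\mathcal I$ index a maximal $\delta$-separated family among these points. Let $Y$ consist of that family and the root $o=2\mathbf e_1$. We have $\operatorname{mst}(Y)\ge\max\{1,\frac12\operatorname{mst}(Y\setminus\{o\})\}$, and each discarded point is within $\delta$ of a retained one. Hence

$$\operatorname{mst}(Y)\ge cT-Cm\delta.\tag{11}$$

*Proof of Theorem 5.* Take $\delta=Ch$, with $C$ so large that $y$ maps each cell $j$ of the class into $B(y(u_j),\delta/20)$. Since $h\le h_0$, the coordinate $w_d$ has sign $\epsilon$ throughout these cells.

Draw $p$ uniformly from $[0,1]^{\mathcal I}$. Consider the teacher with all $a_j=1$, with $w_j=u_j+hp_j\mathbf e_1$ for $j\in\mathcal I$, and with $w_j=u_j$ otherwise. A legal assignment replaces each $p_j$ by a bit $z_j$. Choose the lexicographically first minimizer of $L^{\mathcal A}$. Let $V$ be $m/h$ times its affinely corrected error.

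On cell $j\in\mathcal I$, Lemmas 9 and 12 give

$$\langle g[\varphi_{r,i}],\sigma(w^\top\cdot)\rangle=\epsilon\,\mathbf 1_{Y_i}(y(u_j))\,w_1+\text{const}\cdot w_d.\tag{12}$$

The test functions annihilate affine corrections, and rounding changes only first coordinates. So, exactly,

$$\langle g[\varphi_{r,i}],V\rangle=\epsilon\sum_{j\in\mathcal I:\ y(u_j)\in Y_i}(z_j-p_j).$$

Lemma 13 and (11) give $\mathbb E_pL_*^{\mathcal A}\ge(h/m)^2(cT-Cmh)$. □

*Proof of Theorem 2.* Let $\Delta^2$ denote the max–min. For the upper bound, run Appendix A1 on any subset, with a fair sign $\varepsilon_j$ in place of $v_j^\top x$ and with $R_j=0$. The expected squared discrepancy is at most $CT$.

For the lower bound, take $\delta$ so small that (11) gives $\operatorname{mst}(Y)\ge cT$. Every $p\in[0,1]^{\mathcal I}$ admits bits $z$ with

$$\Big\|\sum_{j\in\mathcal I}(z_j-p_j)\chi_j\Big\|_{L^2(d\omega)}\le\Delta.$$

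This is the argument of Lovász et al. (1986). For dyadic $p$, remove the last binary digit, in position $k$, by an optimal signing of its support. This costs at most $2^{-k}\Delta$. Iterate, and pass to the limit for general $p$.

Choose the first such $z$, and put $V(x)=x_1\sum_{j\in\mathcal I}(z_j-p_j)\chi_j(x)$. Then $\|V\|_2^2\le d\Delta^2$. Identity (12) holds near each $u_j$ with $j\in\mathcal I$. Differentiating it in $w_1$ at $u_j$ shows that $V$ satisfies the hypothesis of Lemma 13. Hence $d\Delta^2\ge cT$. □

## A5 Individual teachers and least width: complete proofs

*Proof of Theorem 6.* Fix an assignment, and consider the indices with $\nu_j\ge Ah$. The caps of radius $\nu_j/3$ about $\pm w_j/|w_j|$ are pairwise disjoint. For large $A$, the direction of $\widehat w_j$ lies within $\nu_j/6$ of that of $w_j$. Also, no teacher or endpoint direction of another neuron meets the two caps of $j$.

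Choose a unit vector $\tau_j\perp w_j$ with $\tau_j^\top\widehat w_j=\operatorname{dist}(\widehat w_j,\mathbb Rw_j)$. Using a smooth cutoff, let $\Phi_j$ be even, one-homogeneous, supported over the two caps, and equal to $\tau_j^\top w$ within angle $\nu_j/6$ of $w_j$. Because $\tau_j\perp w_j$, its derivatives of order $k$ on the sphere are at most $C_k\nu_j^{1-k}$. Disjointness gives, for every integer $k\ge0$,

$$\Big\|\sum_j\alpha_j\Phi_j\Big\|_{H^k}^2\le C_k\sum_j\alpha_j^2\,\nu_j^{\,d+1-2k}.$$

Interpolation extends this to $k=s$, where the exponent is $-1$.

Put $\zeta_j=\widehat a_j\tau_j^\top\widehat w_j$ and $\Phi=\sum_j\nu_j\zeta_j\Phi_j$. Lemma 9 gives

$$m\langle g_\Phi,\widehat f-f\rangle=\sum_j\nu_j\zeta_j^2,\qquad\|g_\Phi\|_2^2\le C\sum_j\nu_j\zeta_j^2.$$

Affine corrections do not change the pairing, so Cauchy–Schwarz proves (7).

For a $\kappa$-interior teacher, the covariance of $\widehat w_j$ under $P_j$ is at least $\frac12\kappa h^2I$. Hence $\mathbb E\zeta_j^2\ge c_\kappa h^2$, and (7) gives

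$$J_P^{\mathcal A}\ge c_\kappa h^2m^{-2}\Big(\sum_j\nu_j-Amh\Big).$$

Lemma 3 and (4) absorb the negative term and supply $h^4E$. Theorem 1 gives the upper bound. □

*Proof of Corollary 7.* These teachers have $d=3$, $|a_j|=6/5$, and $w_j$ equal to one or two times $(6/5,t_j,7/5)$ with $t_j\in[3/2,7/4]$. The $t_j$ are either spaced $1/(4m)$ apart, or independent with densities at most $4.04$. We quote three facts from Anonymous (2026):

- Every hidden endpoint is at distance at least $h/\sqrt{85}$ from the plane of the $w_j$ (equation (8)).
- In both families, $L_*^{\mathcal A}\ge ch^4$ (Corollary 4 and equation (89)).
- In the equally spaced family, $J_{\rm scalar}\le C(h^4+h^2/m^2)$ (Theorem 1).

Call $j$ isolated if no other $t_i$ is within $1/(20m)$ of $t_j$. Then $\nu_j\ge c/m$. In the equally spaced family, every index is isolated. In the sampled family, the expected number of isolated indices is at least $0.59m$, and changing one sample changes this number by at most six. McDiarmid's inequality and Borel–Cantelli give at least $m/2$ isolated indices for all large even $m$, almost surely.

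If $mh$ is below a small constant, (7) and the first fact give $L_*^{\mathcal A}\ge ch^2/m^2$. Otherwise $h^2/m^2\le Ch^4$. The other two facts complete the proof. □

*Proof of Corollary 8.* For dyadic $r\in[h,1]$, cut a tour into at most $CT/r$ arcs of length at most $r$. By Cauchy–Schwarz, at least $cm^2r/T$ ordered pairs satisfy $\theta_{ij}\le r$. For each pair,

$$\sum_r r^{-1}\mathbf 1_{\{\theta_{ij}\le r\}}\le\frac4{h+\sin\theta_{ij}}.$$

Summing over pairs gives $E\ge c\log(1/h)/T$. If $F=O(h^4)$, then $E=O(1)$ and $T=O(m^2h^2)$. With Theorem 1, this proves necessity.

For attainment, let $k=\lceil\log(1/h)\rceil$ and $n=\lceil1/(h\sqrt k)\rceil$. Take the cells containing the points

$$(i/n,\ l/k,\ 0,\dots,0,\ 1),\qquad 0\le i<n,\quad 0\le l<k.$$

Then $m=nk\asymp\sqrt k/h$. The points lie on $k$ parallel unit segments, so $T\le C(k+mh)\le Ck$.

Fix one point. The average of the kernel in (2) over its own segment is at most $C[(nh)^{-1}+\log(1/h)]\le Ck$. Over a segment at distance $l/k$, the average is at most $C[\log(2k/l)+k/n]$. Since $k\le n$ for small $h$, averaging over the segments gives $E\le C$. Hence $F\le Ch^4$. □
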